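\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,tcolorbox}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtcolorbox{mybox}{colback=gray!15,colframe=black!20}

\newcommand{\gF}{\mathcal{F}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmap}[2]{\gF_{#1\unlhd #2}}
\DeclareMathOperator{\con}{con}
\DeclareMathOperator{\Sens}{Sens}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\polylog}{polylog}

\title{How Much Over-squashing Can a Sheaf Remove?\\ A Congestion Law for Every Graph}
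\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks suffer from over-squashing when the output at one node barely depends on the input at another. Sheaf neural networks offer a remedy that keeps the graph and changes the linear maps on its edges. We determine how much this remedy can achieve. On every connected graph with $n$ nodes, the largest Jacobian norm that $r$ steps of diffusion on one sheaf with $d$-dimensional stalks can guarantee between all pairs of nodes is $\min\{1,\sqrt{d/\con}\}$. Here $\con$ is the least vertex congestion with which all pairs can be routed along paths of length about $\sqrt r$. Our upper and lower bounds agree, in sensitivity and in depth, up to factors $n^{O(1/d)}\polylog n$, which are polylogarithmic once $d\ge\log n$. They hold for arbitrary sets of sources and targets. We deduce that, up to such logarithmic factors, a sheaf can stand in for a set of added edges exactly when those edges can be routed with congestion $d$. Orthogonal bundles never improve on the trivial sheaf, whereas general sheaves can beat ordinary diffusion on every rewired graph by a polynomial factor.
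\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) compute by passing messages along edges, so the shape of the graph limits which nodes can influence each other. This limitation is called over-squashing \cite{alon}, and it is usually measured by the Jacobian of the output at a node $u$ with respect to the input at a node $v$. That Jacobian has been bounded through curvature \cite{topping}, effective resistance \cite{black} and commute time \cite{digiovanni}. Such bounds motivate rewiring the graph.

Cellular sheaves suggest another route. Neural Sheaf Diffusion (NSD) \cite{bodnar} attaches a vector space to every node and edge and learns the maps between them. Ribeiro et al.\ \cite{source} proposed that these maps can do the work of rewiring. They bounded the Jacobian in terms of a sheaf effective resistance and showed that flat vector bundles can lower this resistance. However, relaxing an upper bound does not show that the Jacobian grows, and it does not say how far the idea can go.

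We therefore ask: \textbf{for a given graph, stalk dimension and depth, what is the best sensitivity that any sheaf can provide?} We answer this question on every graph. The governing quantity is the congestion of a length-bounded multicommodity flow. In one direction, the squared Jacobian norms of every sheaf can be routed as a flow in which each vertex has capacity about $d$. In the other, every low-congestion routing between sources and targets can be turned into a sheaf of matching sensitivity.

Our contributions are as follows.
\begin{enumerate}[leftmargin=16pt,itemsep=1pt]
\item We determine the optimal worst-pair sensitivity of sheaf diffusion, up to polylogarithmic factors when $d\ge\log n$ and up to a further factor $n^{O(1/d)}$ for smaller stalks (Theorem~\ref{thm:law}).
\item We prove that squared sensitivities always form a flow (Theorem~\ref{thm:flow}). The main tool is a Carne--Varopoulos type estimate that accounts for capacity as well as distance (Lemma~\ref{lem:cut}).
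\item We separate the classes of sheaves used in practice. On the square grid, general sheaves with $d=3$ reach the optimal order $n^{-3/4}$, while bundles, diagonal sheaves and rewired graphs stay at $O(1/n)$ (Section~\ref{sec:sens}).
\item We characterize the rewirings that a sheaf can replace, and compare one linear sheaf with arbitrary nonlinear message passing (Section~\ref{sec:rewiring}).
\end{enumerate}

\section{Background}

This section fixes the diffusion model and recalls length-bounded flows.

\textbf{Notation.} Throughout, $G=(V,E)$ is a connected simple graph with $n\ge3$ vertices. The length $|\gamma|$ of a path is its number of edges, possibly zero. For $\ell:V\to\sR_{\ge0}$, we write $\ell(X)$ for the sum of $\ell$ over the vertices of a set or path $X$. If a matrix $M$ has blocks $M_{uv}$ indexed by vertices, then $M_{ST}$ is its restriction to rows in $S$ and columns in $T$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The letter $C$ denotes a large absolute constant that may change between occurrences.

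\textbf{Cellular Sheaves.} A sheaf $\gF$ consists of finite-dimensional Euclidean \textbf{stalks} $\gF(v)$ and $\gF(e)$, and linear \textbf{restriction maps} $\rmap ve:\gF(v)\to\gF(e)$ for incident pairs \cite{hansen}. Its Laplacian $L_\gF$ and its block-diagonal degree matrix $D$ are given by the quadratic forms
\[
\gE(x)=x^\top L_\gF x=\sum_{e=uv}\|\rmap ue x_u-\rmap ve x_v\|^2,
\qquad
\|x\|_D^2=x^\top Dx=\sum_{v\unlhd e}\|\rmap ve x_v\|^2 .
\]
We always require $D$ to be invertible and set $\Delta_\gF=D^{-1/2}L_\gF D^{-1/2}$. A \textbf{global section} is an $x$ with $\gE(x)=0$. A \textbf{$d$-sheaf} has all stalks equal to $\sR^d$.

\textbf{Sheaf Diffusion.} An NSD layer maps $\mathbf X$ to $\mathbf X-\sigma(\Delta_\gF(I\otimes W_1)\mathbf XW_2)$. We study the underlying diffusion, with one sheaf for all layers, identity activation, $W_1=I/2$ and $W_2=I$. The Jacobian of $r$ layers is then
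\[
J=P^r,\qquad P=P_\gF=I-\tfrac12\Delta_\gF .
\]
The matrix $P$ is symmetric, its spectrum lies in $[0,1]$, and $P_{uv}=0$ for distinct nonadjacent $u,v$. In particular $\|J\|\le1$, so sensitivity cannot be gained by amplifying the signal.

\textbf{Classes of sheaves.} A $d$-sheaf is a \textbf{bundle} if its restriction maps are orthogonal, and a \textbf{flat bundle} if moreover $\rmap ve=\gF_v$ depends only on $v$. It is \textbf{diagonal} if its maps are diagonal, and \textbf{conformal} if they are scalar multiples of orthogonal matrices. Edge-weighted graphs are conformal $1$-sheaves. We write $P_G$ for the diffusion matrix of the trivial sheaf, in which $d=1$ and all maps equal $1$.

\textbf{Congestion.} A demand is a function $s:V\times V\to\sR_{\ge0}$. To route it, we distribute $s_{uv}$ units among the $u$--$v$ paths of length at most $h$, for each pair $(u,v)$. The load of a vertex is the total amount on paths containing it, endpoints included. Let $\con_h(s)$ be the least possible maximum load, or $\infty$ if no routing exists. Linear programming duality gives
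\begin{equation}\label{eq:dual}
\con_h(s)=\max_{\ell\ge0,\ \ell(V)=1}\ \sum_{s_{uv}>0}s_{uv}\dist^h_\ell(u,v),
\end{equation}
where $\dist^h_\ell(u,v)$ is the least value of $\ell(\gamma)$ over these paths. For $Q\subseteq V\times V$, we write $\con_h(Q)$ for the congestion of its indicator. It is at most $n^2$ whenever it is finite.

\section{Sheaf sensitivity}\label{sec:sens}

A task requires certain pairs of nodes to interact, and we judge a sheaf by the pair that it serves worst. All proofs are in Appendix~\ref{app:proofs}.

\begin{definition}
The optimal sensitivity on a nonempty set $Q\subseteq V\times V$ at depth $r\ge1$ is
\[
\Sens_d(Q,r)=\sup_{\gF}\ \min_{(u,v)\in Q}\|(P_\gF^r)_{uv}\|,
\]
where $\gF$ ranges over the $d$-sheaves on $G$.
\end{definition}

By continuity, the supremum is unchanged if all restriction maps must be invertible, as for the general sheaves of \cite{bodnar}. The smaller classes are limited by a standard domination argument.

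\begin{proposition}\label{prop:classes}
For a bundle, $\|J_{uv}\|\le(P_G^r)_{uv}$ for all $u,v$, with equality if the bundle is flat. On any graph with vertex set $V$ and at any depth, $\min_{u,v}\|J_{uv}\|$ is at most $1/n$ for a conformal sheaf and at most $d/n$ for a diagonal sheaf.
\end{proposition}

Thus the decrease in sheaf effective resistance that flat bundles achieve in \cite{source} changes no block norm of the linear diffusion. Moreover, no rewiring or reweighting lifts ordinary diffusion above $1/n$. General restriction maps do.

\begin{example}\label{ex:grid}
Let $G$ be the $k\times k$ grid, with $k\ge2$ a power of two and $n=k^2$. Then
\[
\tfrac14n^{-3/4}\le\sup_r\Sens_3(V\times V,r)\le24\sqrt3\,n^{-3/4}.
\]
\end{example}

In this example, one coordinate stores a number $x_i$ along row $i$ and a second stores a number $y_j$ along column $j$. The third accumulates partial sums that force $y$ to be the Hadamard transform of $x$. There are $k$ independent global sections, and every row interacts with every column. Averaging, by contrast, retains only one number.

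\section{The congestion law}

Our main result extends Example~\ref{ex:grid} to every graph and every depth.

\begin{theorem}\label{thm:law}
Let $Q=A\times B$ for nonempty $A,B\subseteq V$, and let $d,r,h\ge1$ be integers with $\con_h(Q)<\infty$.
\begin{enumerate}[label=(\alph*),leftmargin=22pt]
\item If $r\le h^2/(C\log^4n)$, then
\[
\Sens_d(Q,r)^2\le C\log^2n\cdot\min\Big\{1,\frac d{\con_h(Q)}\Big\}.
\]
\item If $r\ge Cn^{C/d}h^2\log^3n$, then
\[
\Sens_d(Q,r)^2\ge\frac1{Cn^{C/d}\log^7n}\cdot\min\Big\{1,\frac d{\con_h(Q)}\Big\}.
\]
\end{enumerate}
\end{theorem}

For $d\ge\log n$, the factor $n^{C/d}$ is a constant. Note that depth enters only through the admissible path length. Once long paths no longer reduce congestion, further layers give no polynomial gain.

The upper bound starts from a vertex version of the moving cuts of \cite{hwz}.

\begin{definition}
For $H>0$, an \textbf{$H$-cut} is a triple $(S,T,\ell)$ of disjoint sets $S,T\subseteq V$ and weights $\ell:V\to\sR_{\ge0}$ such that $\ell(\gamma)+|\gamma|/H\ge1$ for every path $\gamma$ from $S$ to $T$.
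\end{definition}

\begin{lemma}\label{lem:cut}
For every $d$-sheaf, every $r\ge1$ and every $H$-cut $(S,T,\ell)$,
\[
\|(P^r)_{ST}\|_F^2\le144\,d\,\big(\ell(V)+n\,e^{-H/(2\sqrt r)}\big).
\]
\end{lemma}

For instance, at most $144dk$ units of squared sensitivity cross a separator of $k$ vertices, at any depth. Counting the messages that pass through the separator would lose a factor $r$. Duality converts the lemma into a statement about all pairs at once.

\begin{theorem}\label{thm:flow}
Fix a $d$-sheaf, a depth $r\ge1$ and $0<\varepsilon\le1$. Let $s_{uv}=\|J_{uv}\|_F^2$ when this is at least $\varepsilon$, and let $s_{uv}=0$ otherwise. Then
\[
\con_h(s)\le Cd\log^2n\qquad\text{for all }h\ge C\sqrt r\,\log n\,\log(nd/\varepsilon).
\]
\end{theorem}

For the lower bound, we lay out a Hadamard circuit with about $d|A||B|/\con_h(Q)$ inputs along randomly sampled flow paths. Shallow subgraphs with little overlap attach $A$ to its inputs and $B$ to its outputs. The circuit defines a sheaf whose global sections are its computations, and diffusion converges to these sections in about $h^2$ steps.

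\begin{remark}\label{rem:product}
Part (a) holds for every $Q$, but part (b) needs an assumption on $Q$. On bounded-degree expanders, for any polylogarithmic $d$ and $r$ and all large $n$, there are sets $Q$ with $\con_{C\log n}(Q)=O(\sqrt n\log n)$ and $\Sens_d(Q,r)^2\le n^{-3/4}$.
\end{remark}

\begin{mybox}
\textbf{Conclusion.} Up to the stated factors, the stalk dimension acts as a vertex capacity and the square root of the depth acts as a limit on path length. Congestion is the part of the bottleneck that no sheaf removes.
\end{mybox}

\section{Sheaves versus rewiring}\label{sec:rewiring}

\textbf{Standard graphs.} Table~\ref{tab} evaluates the law. For trees, the congestion is attained at a centroid or at the root. For grids, routing one coordinate at a time matches the lower bound from a middle hyperplane. For expanders, we use the short-path routing of \cite{leighton}.

\begin{table}[h]
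\centering
\caption{Optimal sensitivity for $d\ge\log n$, up to polylogarithmic factors and capped at $1$. It is reached at depth $h^2\polylog n$ and is not exceeded at any depth.}\label{tab}
\smallskip
\begin{tabular}{llccc}
\toprule
Graph & Pairs & $h$ & Congestion & Sensitivity\\
\midrule
Tree & root, $N$ leaves & height & $N$ & $\sqrt{d/N}$\\
Tree & all & diameter & $\Theta(n^2)$ & $\sqrt d/n$\\
Grid of fixed dimension $k$ & all & $O(n^{1/k})$ & $\Theta(n^{1+1/k})$ & $\sqrt d\,n^{-\frac12-\frac1{2k}}$\\
Bounded-degree expander & all & $O(\log n)$ & $\Theta(n\log n)$ & $\sqrt{d/n}$\\
\bottomrule
\end{tabular}
\end{table}

On every graph, $\con_h(V\times V)\le n^2$ when $h$ is the diameter. For large $n$, polylogarithmic stalks therefore suffice to exceed the ceiling $1/n$ of Proposition~\ref{prop:classes} without changing any edge.

\textbf{Replacing added edges.} A sheaf stands in for a new edge if it gives the two endpoints constant sensitivity. In this regime, no product structure is needed.

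\begin{corollary}\label{cor:rewire}
Let $Q$ be any nonempty set of pairs of distinct vertices.
\begin{enumerate}[label=(\alph*),leftmargin=22pt]
\item If $\Sens_d(Q,r)\ge1/16$, then $\con_h(Q)\le Cd\log^2n$ for all $h\ge C\sqrt r\log^2(nd)$.
\item If $d\ge C(\con_h(Q)+\log n)$ and $r\ge Ch^2$, then $\Sens_d(Q,r)\ge1/16$.
\end{enumerate}
\end{corollary}

\textbf{Nonlinear networks.} Consider any network with $r$ layers and node states in $\sR^p$, in which each new state is a differentiable function of the previous states of the node and its neighbors. The functions may depend on the node and the layer.

\begin{proposition}\label{prop:mpnn}
Let $J\ne0$ be the Jacobian of such a network at any input, and let $s_{uv}=\|J_{uv}\|_F^2/\|J\|^2$. Then $\con_h(s)\le Cpr\log^2n$ for all $h\ge Cr\log n$. Consequently, if $\|J_{uv}\|\ge\tau\|J\|$ on $A\times B$ for some $\tau>0$, then
\[
\Sens_d(A\times B,r')\ge\frac{\tau}{C\log^{9/2}n}
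\quad\text{whenever }d\ge\max\{pr,\log n\}\text{ and }r'\ge Cr^2\log^5n .
\]
\end{proposition}

\begin{mybox}
\textbf{Conclusion.} At polylogarithmic depth, one linear sheaf matches the normalized worst-pair sensitivity of every message-passing architecture, up to polylogarithmic factors in sensitivity, width and depth.
\end{mybox}

\section{Related work}

\textbf{Sheaf Neural Networks.} Our question comes from Ribeiro et al.\ \cite{source}, whose resistance builds on Hansen and Ghrist \cite{hansen}. The factorization behind the flat case of Proposition~\ref{prop:classes} appears in \cite{bunn}. Cooperative sheaves \cite{csnn} can make a chosen pair of distant nodes interact, using directed maps that vary with the layer. Guadagnuolo et al.\ \cite{bochner} develop a curvature for sheaves and leave its relation to over-squashing open. We know of no earlier determination of the optimum over all sheaves.

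\textbf{Over-squashing.} The bounds in \cite{topping,black,digiovanni} concern a given aggregation matrix. Zosso et al.\ \cite{zosso} quantify the gain from learned scalar weights on barbell graphs. Loukas \cite{loukas} and Mishayev et al.\ \cite{short} prove communication lower bounds on width times depth for particular tasks and graphs. The closest positive result is due to Olesker-Taylor and Zanetti \cite{oz}, who reweight any graph so that it mixes to an almost uniform distribution in $O(\mathrm{diam}^2\log n)$ steps. This gives sensitivity of order $1/n$, and our one-wire construction is essentially their weighted tree. Theorem~\ref{thm:law} improves on $1/n$ by about $n\sqrt{d/\con_h(V\times V)}$, up to the cap, and shows that this is all one can gain.

\textbf{Flows and circuits.} The passage from moving cuts to length-bounded flows follows Haeupler, Wajc and Zuzic \cite{hwz}, and the first claim of Proposition~\ref{prop:mpnn} is a Jacobian analogue of their network coding bound. Lemma~\ref{lem:cut} combines Carne's Chebyshev expansion \cite{carne} with the classical relation between minors and disjoint paths (see \cite{fomin}). Encoding a computation in the kernel of a local operator is the idea of the Feynman--Kitaev construction \cite{kitaev}. Bosca and Ghrist \cite{bosca} do this with sheaves, on a graph built for the computation, whereas our graph is prescribed. Lemma~\ref{lem:collect} uses the random next-hop rounding of \cite{crs}. Related clustering and length-bounded rounding results appear in \cite{knps,golin}.

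\section{Conclusions}

Sheaves can take the place of rewiring, and congestion sets the stalk dimension required. In linear diffusion, the full gain needs restriction maps that are neither orthogonal nor diagonal.

\textbf{Future works.} We do not know whether the factor $n^{C/d}$ can be removed for all $d\ge3$, as it can on the grid at unrestricted depth. It would also be useful to know whether training finds sheaves near the optimum.

\textbf{Limitations.} The matching bounds concern linear diffusion on one sheaf. Nonlinear and layer-dependent message passing is covered only by Proposition~\ref{prop:mpnn}, so Proposition~\ref{prop:classes} does not conflict with the experiments in \cite{source}. Our sheaves use global knowledge of $G$, need not respect its symmetries, and may have ill-conditioned maps. We have not optimized constants or logarithms, and Theorem~\ref{thm:law}(b) is weak for very small $d$.

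\appendix

\section{Proofs and verifications}\label{app:proofs}

\subsection{Restricted classes}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:classes}}]
Write the maps of a conformal sheaf as $a_{ve}O_{ve}$, with $a_{ve}\ge0$ and $O_{ve}$ orthogonal. Let $\bar P$ be the diffusion matrix of the $1$-sheaf with maps $a_{ve}$. Its entries are nonnegative, and each $P_{uv}$ is $\bar P_{uv}$ times an orthogonal matrix. Expanding $P^r$ over walks gives $\|J_{uv}\|\le(\bar P^r)_{uv}$. Hence
\[
\sum_{u,v}\|J_{uv}\|\le\mathbf 1^\top\bar P^r\mathbf 1\le n .
\]
For a bundle, $\bar P=P_G$. For a flat bundle, $J_{uv}=(P_G^r)_{uv}\gF_u^\top\gF_v$. A diagonal sheaf is a direct sum of $d$ conformal $1$-sheaves, so it satisfies $\sum_{u,v}\|J_{uv}\|\le dn$.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cut}}]
For complex $|w|<1$, put $Z(w)=(1+w)^2I-4wP$. The generating function of the Chebyshev polynomials $\mathsf T_j$ gives
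\[
M(w):=(1-w^2)Z(w)^{-1}=I+2\sum_{j\ge1}w^j\,\mathsf T_j(2P-I).
\]
Since $\|\mathsf T_j(2P-I)\|\le1$, the function $M$ is analytic and $\|M(w)\|\le2/(1-|w|)$. Set $k=\lfloor2d\ell(V)\rfloor+1$.

\emph{Step 1: every $k\times k$ minor of $M(w)_{ST}$ vanishes to order at least $Hk/2$ at $w=0$.}
Let $X\subseteq S\times[d]$ and $Y\subseteq T\times[d]$ have size $k$. By Jacobi's identity,
\[
\det(Z^{-1})_{XY}=\pm\frac{\det Z_{Y^cX^c}}{\det Z},
\]
and $\det Z(0)=1$. A term of the numerator corresponds to a bijection $Y^c\to X^c$. Viewed as a digraph on $V\times[d]$, this bijection consists of cycles and $k$ disjoint paths from $X$ to $Y$. Suppose the paths have $\Lambda$ arcs in total. Each of these arcs contributes an off-diagonal entry of $Z$, so the term is divisible by $w^\Lambda$.

If the term is nonzero, each of the $k$ paths projects to a walk from $S$ to $T$ in $G$, possibly with pauses, and this walk contains an $S$--$T$ path. Together the walks visit each vertex at most $d$ times. Summing the $H$-cut inequalities gives $d\ell(V)+\Lambda/H\ge k$. Therefore $\Lambda\ge Hk/2$.

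\emph{Step 2: singular values.}
Let $|w|=\rho\in(0,1)$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $M(w)_{ST}$, extended by zeros. The matrix of $k\times k$ minors has operator norm $\sigma_1\cdots\sigma_k$. By Step 1 and the Schwarz lemma on the disc of radius $\sqrt\rho$,
\[
\sigma_k^k\le\sigma_1\cdots\sigma_k\le\Big(\frac2{1-\sqrt\rho}\Big)^k(\sqrt\rho)^{Hk/2}.
\]
Thus $\sigma_k\le4\rho^{H/4}/(1-\rho)$. The first $k-1\le2d\ell(V)$ singular values are at most $2/(1-\rho)$, and there are at most $nd$ nonzero ones in all. Hence
\begin{equation}\label{eq:M}
\|M(w)_{ST}\|_F\le\frac4{1-\rho}\sqrt{d\big(\ell(V)+n\rho^{H/2}\big)} .
\end{equation}

\emph{Step 3: recovering $P^r$.}
Write $x^r=\sum_ja_j\mathsf T_j(2x-1)$ and $z(w)=(1+w)^2/(4w)$. Then $z(w)^r=\sum_ja_j(w^j+w^{-j})/2$. So $P^r$ is the constant Laurent coefficient of $z(w)^rM(w)$, that is,
\[
P^r=\frac1{2\pi}\int_{-\pi}^{\pi}z(\rho e^{i\phi})^rM(\rho e^{i\phi})\,d\phi .
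\]
Choose $\rho=e^{-1/\sqrt r}$. Then $4/(1-\rho)\le8\sqrt r$ and
\[
|z(\rho e^{i\phi})|=\frac{\cosh(r^{-1/2})+\cos\phi}2\le1+\frac1{2r}-\frac{\phi^2}{\pi^2}.
\]
It follows that $|z|^r\le e^{1/2-r\phi^2/\pi^2}$, whose mean over $\phi$ is at most $\sqrt{e\pi}/(2\sqrt r)\le3/(2\sqrt r)$. Combining this with \eqref{eq:M} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $s$ be a demand whose row sums are at most $b$ and whose nonzero values are at least $16\delta$, where $\delta\ge0$. Suppose that $s(S\times T)\le b\,\ell(V)+\delta$ for every $H$-cut $(S,T,\ell)$. Then $\con_h(s)\le Cb\log^2n$ for all $h\ge64H\log n$.
\end{lemma}

\begin{proof}
Let $\eta=1/(64\log n)$. We use the following consequence of \cite[Lemma 3.1]{mendel}. Every $n$-point metric space has a random partition into parts of diameter at most $1$ in which each point is \emph{padded} with probability at least $n^{-16\eta}\ge3/4$. Here a point is padded if its part contains its closed ball of radius $\eta$.

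The diagonal of $s$ adds at most $b$ to the congestion, so assume that it is zero. Fix $\ell\ge0$ with $\ell(V)=1$. For $\theta>0$, let
\[
X_\theta=\{(u,v):s_{uv}>0,\ \dist^h_\ell(u,v)>\theta\}.
\]
Give each edge $xy$ the cost $(\ell(x)+\ell(y))/\theta+1/h$. Every path joining a pair in $X_\theta$ costs more than $1$, since it has either more than $h$ edges or weight more than $\theta$.

Partition the resulting metric, and color each part red or blue independently and uniformly. Let $S$ and $T$ be the sets of red and blue padded points. Each pair in $X_\theta$ lies in $S\times T$ with probability at least $\frac12\cdot\frac14$. Every $S$--$T$ path satisfies $2\ell(\gamma)/\theta+|\gamma|/h\ge\eta$. Since $\eta h\ge H$, the triple $(S,T,2\ell/(\theta\eta))$ is an $H$-cut. Taking expectations,
\[
\tfrac18s(X_\theta)\le\frac{2b}{\theta\eta}+\delta .
\]
If $X_\theta$ is nonempty, then $\delta\le s(X_\theta)/16$. So in all cases $s(X_\theta)\le32b/(\theta\eta)$.

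Letting $\theta\to\infty$ shows that $\dist^h_\ell$ is finite, and hence at most $1$, on the support of $s$. Also $s(X_\theta)\le nb$. Therefore
\[
\sum_{s_{uv}>0}s_{uv}\dist^h_\ell(u,v)=\int_0^1s(X_\theta)\,d\theta\le b+\frac{32b}\eta\int_{1/n}^1\frac{d\theta}\theta\le Cb\log^2n .
\]
Now apply \eqref{eq:dual}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:flow}}]
The row sums of $s$ are at most $d$, because $\|J\|\le1$. By Lemma~\ref{lem:cut}, we may apply Lemma~\ref{lem:dual} with $b=144d$, $\delta=\varepsilon/16$ and $H=2\sqrt r\log(2304\,nd/\varepsilon)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:law}(a)}]
Since $\Sens_d\le1$, we may assume that $d<\con_h(Q)\le n^2$. Fix a sheaf and let $\tau=\min_Q\|J_{uv}\|$. If $\tau^2<n^{-2}$, then $\tau^2\le d/\con_h(Q)$. Otherwise, Theorem~\ref{thm:flow} with $\varepsilon=n^{-2}$ gives $\tau^2\con_h(Q)\le Cd\log^2n$.
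\end{proof}

\subsection{Sheaves from circuits}

Our constructions have stalks of varying dimension, possibly zero. The next lemma turns them into $d$-sheaves.

\begin{lemma}\label{lem:pad}
Suppose that all stalks of $\gF$ have dimension at most $d$, and that for every vertex $v$,
\[
\sum_{e\ni v}\big(d-\dim\gF(e)\big)\ge d-\dim\gF(v).
\]
Then $\Sens_d(Q,r)\ge\min_Q\|(P_\gF^r)_{uv}\|$.
\end{lemma}

\begin{proof}
Take a second sheaf whose stalks have the complementary dimensions. By hypothesis, its restriction maps can be chosen jointly injective at each vertex, so its degree matrix is invertible. The direct sum is a $d$-sheaf, and its diffusion matrix has $P_\gF$ as a direct summand.
\end{proof}

Let $\Pi$ be the orthogonal projection onto $\ker\Delta_\gF$. Suppose that $\xi\mapsto x^\xi$ is a linear isometry from $\sR^K$ onto the global sections, with the norm $\|\cdot\|_D$. If $\Psi_v$ are any matrices with $\|\Psi_v\xi\|^2=\sum_{e\ni v}\|\rmap ve x^\xi_v\|^2$, then
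\begin{equation}\label{eq:Pi}
\|\Pi_{uv}\|=\|\Psi_u\Psi_v^\top\| .
\end{equation}
Indeed, the choice $\Psi_v\xi=D_{vv}^{1/2}x_v^\xi$ gives $\Pi_{uv}=\Psi_u\Psi_v^\top$, and any other choice differs by an isometry on the range.

\textbf{The circuit.} Let $K=2^L$ with $L\ge0$. The Hadamard circuit has \emph{wires} $(l,i)$, with level $0\le l\le L$ and index $i\in\mathbb F_2^L$. For each $l\ge1$ and each pair $i,i'$ differing only in bit $l$, with $i_l=0$, there is a \emph{gate}. It reads values $(\alpha,\beta)$ from the wires $(l-1,i),(l-1,i')$ and writes $(\alpha+\beta,\alpha-\beta)/\sqrt2$ on $(l,i),(l,i')$.

On input $\xi\in\sR^K$, a wire $\omega$ carries a value $\langle a_\omega,\xi\rangle$. The vectors $a_\omega$ of each level form an orthonormal basis, and
\begin{equation}\label{eq:had}
\langle a_{(0,i)},a_{(L,j)}\rangle=(-1)^{i\cdot j}K^{-1/2}.
\end{equation}

A \emph{layout of diameter $H$} places each gate at a vertex of $G$. It assigns to each wire $\omega$ a connected subgraph $G_\omega$ that has at least one edge, has diameter at most $H$, and contains the positions of the gates of $\omega$. It also assigns to each wire of level $0$ or $L$ a probability distribution $\nu_\omega$ on the vertices of $G_\omega$.

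\begin{lemma}\label{lem:circuit}
Every layout of diameter $H$ yields a sheaf $\gF$ with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=24pt]
\item The dimension of each stalk is at most the number of subgraphs $G_\omega$ containing that vertex or edge. If $v$ holds no gate, then $\dim\gF(v)\ge\dim\gF(e)$ for all $e\ni v$.
\item There are probability distributions $\pi_\omega$ on $V$, with $\pi_\omega\ge\nu_\omega/4$ on levels $0$ and $L$, such that $\|\Pi_{uv}\|$ is the norm of the matrix
\[
\frac1{L+1}\Big(\sqrt{\pi_\omega(u)\pi_{\omega'}(v)}\,\langle a_\omega,a_{\omega'}\rangle\Big)_{\omega,\omega'} .
\]
\item $\|P^r-\Pi\|\le\exp\big(-r/(16(L+1)^2H^2)\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Weights.} Let the \emph{base} $z_\omega$ be the position of the gate that writes $\omega$. On level $0$, use the gate that reads $\omega$ instead, or any vertex of $G_\omega$ if $L=0$. On levels $0<l<L$, let $\nu_\omega$ be the point mass at the gate that reads $\omega$.

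For $u$ in the support of $\nu_\omega$, let $\gamma_u$ be a shortest path in $G_\omega$ from $u$ to $z_\omega$. If $u=z_\omega$, use any one edge of $G_\omega$ at $u$. Set
\[
c_{\omega,e}=\sum_u\nu_\omega(u)\Big(\frac{\mathbf 1[e\in\gamma_u]}{4|\gamma_u|}+\frac{\mathbf 1[e\text{ is the first edge of }\gamma_u]}4\Big),
\qquad
\pi_\omega(v)=\sum_{e\ni v}c_{\omega,e}.
\]
Then $\pi_\omega\ge\nu_\omega/4$, and $\pi_\omega$ is the $\nu_\omega$-average of probability distributions supported on the paths $\gamma_u$. Replace $G_\omega$ by the union of these paths, which is connected and still contains the gates of $\omega$.

For a function $f$ on the vertices of $G_\omega$, put $\gE_\omega(f)=\sum_{e=vv'}c_{\omega,e}(f_v-f_{v'})^2$. For each vertex $y$ of $\gamma_u$, Cauchy--Schwarz gives
\[
(f_y-f_{z_\omega})^2\le4H^2\sum_{vv'\in\gamma_u}\frac{(f_v-f_{v'})^2}{4|\gamma_u|}.
\]
Averaging over $u$ and $y$, we obtain
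\begin{equation}\label{eq:poincare}
\sum_y\mu(y)(f_y-f_{z_\omega})^2\le4H^2\gE_\omega(f)\qquad\text{for }\mu\in\{\pi_\omega,\nu_\omega\}.
\end{equation}

\emph{The sheaf.} Let $\gF(v)$ consist of the vectors $(x_{\omega,v})_{\omega:\,v\in G_\omega}$ that satisfy the equations of all gates placed at $v$. Let $\gF(e)$ have one coordinate for each $\omega$ with $e\in G_\omega$, and let $\rmap ve x_v=(\sqrt{c_{\omega,e}}\,x_{\omega,v})_\omega$. Then (i) holds, and
\[
\gE(x)=\sum_\omega\gE_\omega(x_{\omega,\cdot}),\qquad
\|x\|_D^2=\sum_{\omega,v}\pi_\omega(v)x_{\omega,v}^2 .
\]
In particular, $D$ is invertible. A global section is constant along each wire and obeys every gate. So the sections are exactly the vectors $x_{\omega,v}=\langle a_\omega,\xi\rangle$, and such a vector has squared $D$-norm $(L+1)\|\xi\|^2$. Now (ii) follows from \eqref{eq:Pi}.

\emph{The spectral gap.} Fix any $x\in\bigoplus_v\gF(v)$. Let $b_l\in\sR^K$ list the values of the wires of level $l$ at their bases. For $l<L$, let $b_l'$ list their values at the gates that read them. Then $b'_0=b_0$ and $b_{l+1}=O_{l+1}b_l'$, where $O_{l+1}$ is the orthogonal map formed by the gates of that level. By \eqref{eq:poincare}, $\sum_l\|b_l'-b_l\|^2\le4H^2\gE(x)$.

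Let $y$ be the global section with input $b_0$. Its values on level $l$ are $y_l=O_l\cdots O_1b_0$, so
\[
\|b_l-y_l\|^2\le\Big(\sum_{j<l}\|b_j'-b_j\|\Big)^2\le4LH^2\gE(x).
\]
Using \eqref{eq:poincare} again,
\[
\|x-y\|_D^2\le8H^2\gE(x)+2\sum_{l=0}^L\|b_l-y_l\|^2\le8(L+1)^2H^2\gE(x).
\]
Hence every nonzero eigenvalue of $\Delta_\gF$ is at least $1/(8(L+1)^2H^2)$, which gives (iii).
\end{proof}

\subsection{The lower bound}

We will use the following form of the Chernoff bound. Let $\lambda\ge e$, and let $X$ be a sum of independent $[0,1]$-valued variables with $\E X\le t/\lambda$. Then
\begin{equation}\label{eq:chernoff}
\E\lambda^X\le e^t,\qquad\text{and hence}\qquad\Pr[X\ge x]\le e^t\lambda^{-x}.
\end{equation}

When the circuit has fewer inputs than there are vertices in $A$, many vertices must share one wire. The next lemma merges their paths while keeping both distances and overlap small.

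\begin{lemma}\label{lem:collect}
Let $\lambda\ge e$, $R=\lceil\log_\lambda(8n)\rceil$, $h,m,t\ge1$, and $z_1,\dots,z_K\in V$ with $K\le n$. Suppose that each $u\in A$ has an index $i(u)$ and a path $\gamma_u$ from $u$ to $z_{i(u)}$ of length at most $h$. Suppose that each index is used at most $m$ times, and that each vertex lies on at most $tm$ of the paths.

Then $A$ has a partition into sets $A_1,\dots,A_K$, possibly empty, of size at most $3\lambda R^2m$. For each nonempty $A_i$ there is a connected subgraph $U_i\supseteq A_i\cup\{z_i\}$ of radius at most $5\lambda h$ about $z_i$, and each vertex lies in at most $2t+3R$ of these subgraphs.
\end{lemma}

\begin{proof}
Put $M=\lambda Rm$. For each $i$, add a new sink and an arc from $z_i$ to it, and extend the paths to their sinks. We proceed in $R$ rounds.

\emph{One round.} Let $A'\subseteq A$ be the set of vertices not yet served. Add up their paths as a directed flow and cancel all directed cycles. The outflow $f(w)$ of the resulting acyclic flow satisfies
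\[
f(w)\le tm\quad(w\in V),\qquad\sum_{w\in V}f(w)\le(h+1)|A'| .
\]
Each vertex with $f(w)>0$ independently picks an outgoing arc, with probability proportional to its flow. This gives a forest directed towards the sinks, and so a \emph{route} for each $u\in A'$. By induction in topological order, the expected number of routes through $w$ is $f(w)$.

We serve those $u$ whose route contains at most $\lambda(h+1)$ vertices of $G$. By Markov's inequality, at most $|A'|/\lambda$ remain in expectation. So after $R$ rounds, all of $A$ has been served with probability at least $1-n\lambda^{-R}\ge7/8$.

Next we group the vertices served in this round, working from the leaves of the forest to the sinks. A vertex $w$ receives from each child a \emph{parcel}, which is a set of fewer than $M$ served vertices. It adds the parcel $\{w\}$ if it is itself served in this round. It greedily combines whole parcels into \emph{groups} of size in $[M,2M)$, which we call closed at $w$. It passes on the remainder as one parcel of size less than $M$. Each sink keeps the one parcel that it receives.

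A closed group is connected by the routes of its members up to the closing vertex. A parcel kept by sink $i$ is connected by the routes of its members up to $z_i$. If $N_w$ groups close at $w$, then $w$ lies in at most $N_w+1$ of these connecting subgraphs, because the parcel leaving $w$ is never split.

\emph{Few groups close at each vertex.} Let $Y_j$ count the ordered $j$-tuples of distinct elements of $A'$ whose routes reach $w$ and are vertex-disjoint before $w$. Disjoint routes depend on independent choices, so $\E Y_j\le f(w)^j$. Picking one member from each of $j$ distinct groups closed at $w$ produces such a tuple. Therefore $j!\binom{N_w}jM^j\le Y_j$, and
\[
\E\lambda^{N_w}=\sum_{j\ge0}(\lambda-1)^j\,\E\binom{N_w}j\le e^{\lambda tm/M}=e^{t/R}.
\]
This holds conditionally on the earlier rounds. So the total $N_w^{\rm tot}$ over all rounds satisfies
\[
\Pr[N_w^{\rm tot}\ge t+R]\le e^t\lambda^{-t-R}\le\frac1{8n}.
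\]
Fix an outcome in which all of $A$ is served and $N_w^{\rm tot}<t+R$ for every $w$. Each vertex then lies in at most $t+2R$ connecting subgraphs.

\emph{Attaching the groups.} Each closed group independently picks a uniform member $u$, and is attached to the index $i(u)$ by the original path $\gamma_u$. The expected number of attaching paths through a vertex is at most $tm/M\le t/\lambda$. The expected number of groups attached to an index is at most $m/M\le1/\lambda$. Apply \eqref{eq:chernoff} and take a union bound over $n+K\le2n$ events, each of probability at most $1/(8n)$. Some outcome has fewer than $t+R$ attaching paths through each vertex, and at most $R$ groups at each index.

Let $A_i$ be the union of the groups attached to $i$ and the parcels kept by sink $i$. Then $|A_i|\le2RM+RM=3\lambda R^2m$. Let $U_i$ be the union of their connecting subgraphs and attaching paths. Its radius about $z_i$ is at most $2\lambda(h+1)+h\le5\lambda h$, and each vertex lies in at most $2t+3R$ of the $U_i$.
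\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:law}(b)}]
Write $a=|A|$, $b=|B|$ and $c=\con_h(Q)$, and note that $c\ge\max\{a,b\}$. An optimal routing gives a random path $\gamma_{uv}$ for each $(u,v)\in Q$. For $u=v$, replace the trivial path by a fixed edge at $u$. This adds at most $|A\cap B|\le c$ to each load. Thus, for a uniform pair $(u,v)\in Q$ and any vertex $w$,
\begin{equation}\label{eq:load}
\Pr[w\in\gamma_{uv}]\le\frac{2c}{ab}.
\end{equation}
For $d\ge28$, define
\[
t=\Big\lfloor\frac d{28}\Big\rfloor,\quad
\lambda=e(8n)^{1/t},\quad
R=\lceil\log_\lambda(8n)\rceil,\quad
K^*=ab\,\min\Big\{1,\frac t{4\lambda c\,(2\log_2n+1)}\Big\}.
\]
Then $R\le\min\{t,\lceil\log(8n)\rceil\}$ and $\lambda\le8e\,n^{56/d}$.

\emph{The case $d<28$ or $K^*<2$.} Use a single wire, so $L=0$. Its subgraph is the union of one sample of each $\gamma_{uv}$, which has diameter at most $4h$. Its distribution is the average of the uniform distributions on $A$ and $B$. Lemma~\ref{lem:circuit} gives $\|\Pi_{uv}\|\ge1/(8\sqrt{ab})$ on $Q$. There are no gates, so Lemma~\ref{lem:pad} applies. Hence $\Sens_d(Q,r)^2\ge1/(256ab)$ for $r\ge Ch^2\log n$. This suffices, because $1/(ab)\ge n^{-56/d}$ if $d<28$, and $1/(ab)\ge K^*/(2ab)$ if $K^*<2$.

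In the remaining case, let $K=2^L\ge2$ be the largest power of two not exceeding $K^*$. Then $K\le ab$ and $L\le2\log_2n$.

\emph{Step 1: placing the circuit.} Form a bipartite graph $\Gamma$ as follows. One side has a node for each wire. The other side has the gates, together with an \emph{input port} for each wire of level $0$. Join each wire to its gates and, on level $0$, to its input port. The node of a wire of level $L$ serves as its \emph{output port}. The graph $\Gamma$ has at most $2K(L+1)$ edges and maximum degree $4$, so by K\H{o}nig's theorem its edges split into four matchings.

Place the wire nodes uniformly in $A$ and the other nodes uniformly in $B$, all independently. For each edge of $\Gamma$, independently sample the path $\gamma_{uv}$ between the positions of its ends. Within one matching, these paths are independent and satisfy \eqref{eq:load}.

\emph{Step 2: connecting $A$ and $B$.} We give each $u\in A$ a set $I_u\subseteq\mathbb F_2^L$ of $q_A$ input indices, using each index at most $m_A$ times.
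\begin{itemize}[leftmargin=16pt]
\item If $K\ge a$, let $m_A=1$ and let $q_A$ be the largest power of two not exceeding $K/a$. The sets $I_u$ are distinct cosets of the span of the first $\log_2q_A$ coordinate vectors.
\item If $K<a$, let $q_A=1$ and $m_A=\lceil a/K\rceil$, and distribute the indices evenly.
\end{itemize}
In both cases,
\begin{equation}\label{eq:qm}
\frac K{2a}\le\frac{q_A}{m_A}\le\frac Ka .
\end{equation}
Define $q_B$, $m_B$ and sets $I'_v$ of output indices for $v\in B$ in the same way, but with the last coordinate vectors. Since $K\le ab$, we have $q_Aq_B\le K$. So the two spans use disjoint coordinates.

For each $u\in A$ and $i\in I_u$, independently sample the path between $u$ and input port $i$. Do the same for $B$ and the output ports. On the $A$ side, the number of these paths through $w$, divided by $m_A$, is a sum over the ports of independent $[0,1]$-valued variables. By \eqref{eq:load} and \eqref{eq:qm}, its mean is at most $2Kc/(ab)$. The same holds on the $B$ side.

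Together with the four matchings, this gives six sums for each vertex. Each has mean at most $4K(L+1)c/(ab)\le t/\lambda$. By \eqref{eq:chernoff}, each reaches $t$ with probability at most $(e/\lambda)^t=1/(8n)$. Fix an outcome in which all $6n$ sums are less than $t$.

\emph{Step 3: the layout.} If $K\ge a$, let $A_i=\{u:i\in I_u\}$, which has at most one element, and let $U_i$ be the sampled path of that element, if there is one. If $K<a$, apply Lemma~\ref{lem:collect}, after shortening each $\gamma_{uu}$ used in Step 2 back to a single vertex. Then redefine $I_u=\{i\}$ for $u\in A_i$. In both cases $|A_i|\le3\lambda R^2m_A$, and each vertex lies in at most $2t+3R\le5t$ of the $U_i$. Treat $B$ in the same way.

Let $G_\omega$ be the union of the paths assigned to the edges of $\Gamma$ at $\omega$. For the input wire $(0,i)$, add $U_i$ and let $\nu_\omega$ be uniform on $A_i$, or arbitrary if $A_i$ is empty. Do likewise for the output wires. This is a layout of diameter $H=10\lambda h$, and each vertex lies in at most $4t+5t+5t\le d/2$ of its subgraphs.

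If a gate sits at a vertex of degree one, move it to the unique neighbor of that vertex. The subgraphs of its four wires contain this neighbor, since they are connected and each has an edge. As $n\ge3$, every gate now sits at a vertex of degree at least two.

Apply Lemma~\ref{lem:circuit}. The hypothesis of Lemma~\ref{lem:pad} holds at vertices without gates by (i). It holds at the other vertices because each has two edges with stalks of dimension at most $d/2$.

\emph{Step 4: sensitivity.} Fix $(u,v)\in Q$. In the matrix of Lemma~\ref{lem:circuit}(ii), keep the rows $(0,i)$ with $i\in I_u$ and the columns $(L,j)$ with $j\in I'_v$. On $I_u\times I'_v$, the indices $i$ and $j$ vary in disjoint coordinates, so $(-1)^{i\cdot j}$ is a function of $i$ times a function of $j$. By \eqref{eq:had}, the submatrix has rank one, and its operator norm equals its Frobenius norm. With \eqref{eq:qm}, this gives
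\[
\|\Pi_{uv}\|\ge\frac1{L+1}\sqrt{\frac1K\cdot\frac{q_A}{12\lambda R^2m_A}\cdot\frac{q_B}{12\lambda R^2m_B}}
\ \ge\ \tau:=\frac1{24\lambda R^2(L+1)}\sqrt{\frac K{ab}} .
\]
Since $K>K^*/2$,
\[
\tau^2\ge\frac{\min\{1,d/c\}}{C\lambda^3\log^7n},
\]
and in particular $\tau\ge n^{-C}$. By Lemma~\ref{lem:circuit}(iii), $\|P^r-\Pi\|\le\tau/2$ once $r\ge C\lambda^2h^2\log^3n$. For such $r$, Lemma~\ref{lem:pad} gives $\Sens_d(Q,r)\ge\tau/2$. The bound $\lambda\le8e\,n^{56/d}$ completes the proof.
\end{proof}

\subsection{Consequences and examples}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:rewire}}]
For (a), take a sheaf with $\|J_{uv}\|\ge1/32$ on $Q$ and apply Theorem~\ref{thm:flow} with $\varepsilon=32^{-2}$.

For (b), independently sample one path per pair from an optimal routing. By \eqref{eq:chernoff} with $\lambda=e$, some outcome has at most $d$ paths through each vertex. Regard each path as a one-wire layout, with $\nu$ uniform on its two ends. Lemma~\ref{lem:circuit} gives a sheaf with $\|\Pi_{uv}\|\ge1/8$, and with $\|P^r-\Pi\|\le1/16$ for $r\ge Ch^2$. Apply Lemma~\ref{lem:pad} to the direct sum of these sheaves.
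\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:mpnn}}]
Write $J=J_r\cdots J_1$, where each layer Jacobian vanishes on pairs of distinct nonadjacent vertices. Let $(S,T,\ell)$ be a $2r$-cut, and let $k$ be the rank of $J_{ST}$. Expand a nonzero $k\times k$ minor by the Cauchy--Binet and Leibniz formulas. A nonzero term gives $k$ walks of $r$ steps between $T$ and $S$, with pauses allowed, such that at most $p$ of them occupy any vertex at any time.

Each walk has $\ell$-weight at least $1/2$, so $k/2\le(r+1)p\,\ell(V)$. Hence $s(S\times T)\le k\le4pr\,\ell(V)$. The row sums of $s$ are at most $p$. Lemma~\ref{lem:dual} with $b=4pr$ and $\delta=0$ gives the first claim.

For the second claim, take $h=\lceil Cr\log n\rceil$. Then $\tau^2\con_h(A\times B)\le Cpr\log^2n$. Since also $\tau\le1$, we have $\min\{1,d/\con_h(A\times B)\}\ge\tau^2/(C\log^2n)$. Now apply Theorem~\ref{thm:law}(b).
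\end{proof}

\begin{proof}[\textbf{Verification of Example~\ref{ex:grid}}]
Let $O$ be an orthogonal $k\times k$ matrix with entries $\pm k^{-1/2}$. Give each vertex $(i,j)$ coordinates $(x,y,p)$. On a horizontal edge, both restriction maps read $x$. On the edge from $(i,j)$ to $(i+1,j)$, the two maps are
\[
\big(y,\ \varepsilon(p+O_{ji}x-y/k)\big)\qquad\text{and}\qquad(y,\ \varepsilon p).
\]
Restrict the stalks of the first row to $p=0$, and those of the last row to $p+O_{jk}x-y/k=0$. For $\varepsilon>0$, the degree matrix is invertible. Lemma~\ref{lem:pad} applies with $d=3$, because horizontal edges have two spare coordinates.

A global section has a constant value $x_i$ on row $i$ and a constant value $y_j$ on column $j$. Summing along each column shows that $y=Ox$, and every $x\in\sR^k$ determines exactly one section. For fixed $k$, its squared $D$-norm is $(4(k-1)+O(\varepsilon^2))\|x\|^2$. Let $u$ lie in row $i$ and $v$ in column $j$. By \eqref{eq:Pi},
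\[
\liminf_{\varepsilon\to0}\|\Pi_{uv}\|\ge\frac{|O_{ji}|}{4(k-1)}>\frac14n^{-3/4}.
\]
Since $P^r\to\Pi$, the lower bound follows.

For the upper bound, let $S$ and $T$ be the left and right halves of the grid, and let $\ell$ be the indicator of the last column of $S$. Lemma~\ref{lem:cut} with $H\to\infty$ gives $\frac{n^2}4\min_{u,v}\|J_{uv}\|^2\le144\cdot3k$.
\end{proof}

\begin{proof}[\textbf{Verification of Remark~\ref{rem:product}}]
The proof of Theorem~\ref{thm:law}(a) did not use the form of $Q$. For the counterexample, let $Q$ consist of $\lceil n^{3/2}\rceil$ independent uniform pairs. Sample a path for each from the all-pairs routing of Table~\ref{tab}. By \eqref{eq:chernoff}, the congestion is $O(\sqrt n\log n)$ with probability tending to one.

The $n^2$ functions $\|J_{uv}\|_F^2-n^{-3/4}$ are polynomials of degree at most $2r$ in the $N=O(nd^2)$ entries of $P$ that may be nonzero. By Warren's theorem \cite{warren}, $m\ge N$ polynomials of degree at most $k$ in $N$ real variables have at most $(Ckm/N)^N$ sign patterns. So sheaves produce at most $\exp(n\polylog n)$ different sets $\{(u,v):\|J_{uv}\|_F^2>n^{-3/4}\}$. Each has at most $dn^{7/4}$ elements, since $\|J\|_F^2\le nd$. The probability that one of them contains $Q$ is at most
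\[
\exp(n\polylog n)\,(dn^{-1/4})^{n^{3/2}},
\]
which tends to zero.
\end{proof}

\end{document}
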